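# The Inner Solver Sets the Margin: Implicit Bias of Inexact Newton Methods on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data the cross-entropy loss has no minimizer, so the optimization method decides which classifier is learned. We show that for inexact Newton methods this decision rests with the inner solver. Let $\gamma$ be the maximum margin and $\omega$ the relative residual tolerance. The worst-case asymptotic margin is of order $(\omega\gamma)^{3/2}$ with conjugate gradient, and of order $\omega\gamma$ with conjugate residual (CR). The Faithful-Newton method of Lim and Roosta attains order $\gamma$ with no residual tolerance, but loses every guarantee once two inner iterations are forced. We then show that overshooting the tolerance is what causes the loss of margin. Suppose the last CR step is cut short at the tolerance and the outer step is capped. Then the unregularized method converges in direction to the maximum-margin classifier for every $\omega\in(0,1/2]$, however small. A slowly shrinking cap works for all data, and a small constant cap gives linear convergence of the loss as well. With a small constant cap, the tolerance may decay like $k^{-\beta}$ for $\beta<1/2$, and this exponent is sharp.

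## 1 Introduction

Consider minimizing the unregularized cross-entropy loss of a linear classifier,

$$f(x)=\sum_{G\in\mathcal G}\ln\Big(1+\sum_{i\in G}e^{-\langle a_i,x\rangle}\Big),\tag{1}$$

where $a_1,\dots,a_n\in\mathbb R^d$ and $\mathcal G$ is a partition of $\{1,\dots,n\}$. Each group is one training sample: an input $\phi$ with label $y$ contributes the vectors $(e_y-e_j)\otimes\phi$ for $j\ne y$. Singleton groups give binary logistic regression. If the data are separable, the infimum of (1) is approached only as $\|x\|\to\infty$. What a method returns is then a direction, and its quality is commonly measured by its margin.

For first-order methods this direction is well understood. Gradient descent converges to the maximum-margin direction [15], and normalization and momentum make the convergence faster [10, 9]. Exact second-order methods behave differently. For binary logistic regression, Newton's flow coincides with the natural gradient flow. Kerekes, Mészáros and Huszár [11] showed that, for linearly independent inputs, this flow tends in direction to the minimum-norm interpolant of the labels.

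Large Newton systems are not solved exactly, however. Inexact Newton methods [4] run conjugate gradient (CG) or conjugate residual (CR) until the relative residual falls below a tolerance $\omega$. The Faithful-Newton method FNCR-LS of Lim and Roosta [12] also tests the inner iterates against the objective, and is built on the premise that the inner solver shapes the outer guarantees. Their over-parameterized experiments minimize (1). Their theory does not cover the separable case, because it needs bounded sub-level sets. Earlier, Roosta et al. [13] observed on the same loss that a minimum-residual Newton method reaches good test accuracy sooner than Newton-CG. This suggests the following question:

> *On separable data, which classifier does an inexact Newton method learn, and how does the answer depend on the inner solver and on the rule that stops it?*

We know of no earlier margin guarantee for Newton methods with a truncated Krylov solver. Table 1 summarizes our answer.

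| Method | Margin on every data set | Margin on a bad data set |
|---|---|---|
| Gradient descent [15] | $\gamma$ | – |
| Exact Newton; FNCR-LS with $T\ge2$, $\omega=0$ | none | arbitrarily small |
| Newton-CG | $\ge\rho(\omega\gamma)^{3/2}$ | $\le540(\omega\gamma)^{3/2}$ |
| Newton-CR | $\ge\rho\omega\gamma$ | $\approx\omega\gamma$ |
| FNCR-LS with $T=1$, $\omega=0$ | $\ge\rho\gamma$ | $\approx\sqrt{2\rho}\,\gamma$ |
| **Algorithm 1**, constant cap $\Delta$ | $\ge(1-2\Delta)\gamma$; equal to $\gamma$ for small $\Delta$ (\*) | – |
| **Algorithm 1**, slowly shrinking cap | $\gamma$ | – |

*Table 1: Asymptotic margins. Here $\gamma$ is the maximum margin, $\rho$ the Armijo constant and $T$ the number of forced inner iterations. (\*) The threshold on $\Delta$ depends on the data but not on $\omega$.*

**Contributions.**

1. We determine the worst-case margins of Newton-CG, Newton-CR and FNCR-LS, up to factors that depend only on $\rho$ (Theorems 1 and 2). CG and CR are separated by a power of $\gamma$ at the same tolerance.
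2. We show that stopping CR at the tolerance, rather than at the first iterate beyond it, recovers the maximum-margin classifier when steps are capped (Theorem 3). This needs no regularization and no additional Hessian-vector products.
3. We find the critical rate at which the tolerance may decay (Theorems 3 and 4).

Section 2 develops the required properties of the inner solvers. Section 3 treats the existing methods, and Section 4 treats the new stopping rule.

**Notations and Definitions.** Norms are Euclidean and arithmetic is exact. We write $g=\nabla f(x)$ and $H=\nabla^2f(x)$. Outer iterations carry a subscript $k$ and inner iterations a superscript $(t)$. We set $f_k=f(x_k)$, $d_k=x_{k+1}-x_k$ and $\tau_k=-\ln f_k$.

**Definition 1 (Margin).** The margin of $x\neq0$ is $\operatorname{mar}(x)=\min_i\langle a_i,x\rangle/\|x\|$. The asymptotic margin of a run is $\gamma_\infty=\liminf_k\operatorname{mar}(x_k)$.

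**Assumption 1 (Separability).** $\|a_i\|\le1$ for all $i$, and $\gamma\triangleq\max_{x\ne0}\operatorname{mar}(x)>0$.

This is assumed throughout. The maximum-margin classifier $w^*$ is the unique shortest vector with $\langle a_i,w^*\rangle\ge1$ for all $i$. Its norm is $1/\gamma$.

**Condition 1 (Sufficiency [12]).** A step $d$ is $c$-sufficient at $x$ if $f(x+d)\le f(x)+c\langle g,d\rangle$.

## 2 The Inner Solvers

We first rescale the Newton system. For $i\in G$, let

$$\pi_i=\frac{e^{-\langle a_i,x\rangle}}{1+\sum_{j\in G}e^{-\langle a_j,x\rangle}},\qquad P=\sum_i\pi_i,\qquad p_i=\frac{\pi_i}{P},$$

and define

$$b=-\frac gP=\sum_ip_ia_i,\qquad B=\frac HP,\qquad M=\sum_ip_ia_ia_i^\top .$$

The systems $Hs=-g$ and $Bs=b$ have the same CG and CR iterates and the same relative residuals. For a vector $s$ we write $r=b-Bs$ and $m=\langle b,s\rangle$.

**Lemma 1.** *At every $x$, with $f=f(x)$, the following hold.*

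(a) $e^{-f}f\le P\le f$, *and* $-\ln f-f\le\min_i\langle a_i,x\rangle\le-\ln f+\ln n$.

(b) $\gamma\le\|b\|\le1$, $\;bb^\top\preceq M\preceq I$, $\;e^{-f}M\preceq B\preceq M$, *and* $\operatorname{tr}B\le1$.

(c) *If $\langle s,Bs\rangle\le m$, then $m\le e^f$ and, for all $\eta>0$,*

$$f(x+\eta s)\le f-\eta Pm\big(1-\tfrac12\eta e^{2\eta\|s\|}\big).$$

The proof is in Appendix A. Part (c) rests on generalized self-concordance [1].

By (b), $b$ lies in the range of $B$, on which $B$ is positive definite. Both solvers are therefore well defined. They start from $s^{(0)}=0$ and reach $B^\dagger b$ after $\bar t$ steps, where $\bar t$ is the grade of $b$. Let $\mathcal K_t=\operatorname{Span}\{b,\dots,B^{t-1}b\}$. The following facts are classical [7, 14].

**Property 1.** Both solvers produce $s^{(t)}\in\mathcal K_t$. CG is characterized by $r^{(t)}\perp\mathcal K_t$, and CR by $r^{(t)}\perp B\mathcal K_t$. The CR residual norms decrease strictly.

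For CR, put $\varphi_j=\|r^{(j)}\|^2$ and $h_j=\langle r^{(j)},Br^{(j)}\rangle$. For $0\le\lambda\le\varphi_0$, define

$$s(\lambda)=\sum_{j<\bar t}c_jr^{(j)},\qquad c_j=\frac{\max\{\varphi_j-\lambda,0\}}{h_j}.\tag{2}$$

**Lemma 2.** *We have $s(\varphi_t)=s^{(t)}$, and $s(\cdot)$ is affine between these points. If $\varphi_t\le\lambda<\varphi_{t-1}$, then $s=s(\lambda)$ satisfies:*

(a) $\langle b,r\rangle=\lambda$, $\;\|r\|^2\le\lambda$, *and* $\langle s,Bs\rangle\le m$;

(b) $m\ge\|r^{(t-1)}\|\,\|s\|$;

(c) $\lambda\|s\|^2\le m\,(m-\langle s,Bs\rangle)$;

(d) $m\ge\|b\|^2-\lambda$, *and $m\ge\|b\|^2$ if $\lambda\le\varphi_1$;*

(e) $\lambda|\langle s,v\rangle|\le e^{3f/2}\langle v,Mv\rangle^{1/2}$ *for every $v$.*

*Proof.* For $i<j$ we have $r^{(i)}\in\mathcal K_j$ and $r^{(i)}-r^{(j)}\in B\mathcal K_j$. Property 1 then gives

$$\langle r^{(i)},Br^{(j)}\rangle=0,\qquad\langle r^{(i)},r^{(j)}\rangle=\varphi_j .$$

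So $r^{(0)},\dots,r^{(t-1)}$ is a $B$-orthogonal basis of $\mathcal K_t$. For $j<t$,

$$\langle r^{(j)},Bs^{(t)}\rangle=\langle r^{(j)},b-r^{(t)}\rangle=\varphi_j-\varphi_t .$$

This proves $s(\varphi_t)=s^{(t)}$, and piecewise affinity is clear from (2).

Let $A=\sum_jc_j$. We have $\langle r^{(j)},r\rangle=\varphi_j-c_jh_j=\min\{\varphi_j,\lambda\}$. Hence

$$\langle b,r\rangle=\lambda,\qquad m=\sum_jc_j\varphi_j,\qquad m-\langle s,Bs\rangle=\langle r,s\rangle=\lambda A.$$

On $[\varphi_t,\varphi_{t-1}]$ the function $\|r\|^2$ is convex in $\lambda$ and equals $\lambda$ at both ends. This proves (a).

Next, $\|s\|\le\sum_{j<t}c_j\sqrt{\varphi_j}$. This sum is at most $m/\sqrt{\varphi_{t-1}}$, which gives (b). By Cauchy–Schwarz it is also at most $\sqrt{Am}$, which gives (c).

For (d), note that $h_0\le\varphi_0$, so $m\ge c_0\varphi_0\ge\varphi_0-\lambda$. Moreover, $m$ is nonincreasing in $\lambda$, and at $\lambda=\varphi_1$ it equals $\|b\|^2\langle b,Bb\rangle/\|Bb\|^2\ge\|b\|^2$.

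For (e), part (a) and Lemma 1(c) give

$$\langle r^{(j)},B^\dagger r^{(j)}\rangle=\langle b,B^\dagger b\rangle-2\langle b,s^{(j)}\rangle+\langle s^{(j)},Bs^{(j)}\rangle\le\langle b,s(0)\rangle\le e^f.$$

Thus $|\langle r^{(j)},v\rangle|\le e^{f/2}\langle v,Mv\rangle^{1/2}$. Sum with the weights $c_j$ and use $\lambda A\le m\le e^f$. ∎

For CG, the analogue of Lemma 2(b) loses a factor $\sqrt t$. The bound on the trace of $B$ limits this loss.

**Lemma 3.** *Let $s=s^{(t)}$, $t\ge1$, be a CG iterate with $\|r^{(j)}\|\ge\varrho>0$ for all $j<t$. Then*

$$\langle s,Bs\rangle=m\ge\|b\|^2\qquad\text{and}\qquad m\ge e^{-f/4}\varrho^{3/2}\|s\|.$$

*Proof.* The equality follows from $r\perp s$. Write $s=\sum_{j<t}\alpha^{(j)}u^{(j)}$, where the $u^{(j)}$ are the conjugate directions and $\alpha^{(j)}=\|r^{(j)}\|^2/\langle u^{(j)},Bu^{(j)}\rangle$. Recall from [7] that the residuals are orthogonal, and that $\langle r^{(i)},u^{(j)}\rangle$ equals $\|r^{(j)}\|^2$ for $i\le j$ and $0$ for $i>j$. Therefore

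$$m=\sum_{j<t}\alpha^{(j)}\|r^{(j)}\|^2\ge\alpha^{(0)}\|b\|^2\ge\|b\|^2,\qquad0\le\langle r^{(i)},s\rangle\le m .$$

Expanding $s$ in the orthogonal basis of residuals gives $\|s\|^2\le tm^2/\varrho^2$.

It remains to bound $t$. Since $r^{(j)}-u^{(j)}$ is conjugate to $u^{(j)}$, we have $1/\alpha^{(j)}\le\langle r^{(j)},Br^{(j)}\rangle/\|r^{(j)}\|^2$. Hence $\sum_j1/\alpha^{(j)}\le\operatorname{tr}B\le1$, and

$$t^2\le\Big(\sum_j\alpha^{(j)}\Big)\Big(\sum_j1/\alpha^{(j)}\Big)\le m/\varrho^2\le e^f/\varrho^2 .$$

Substituting this into the bound on $\|s\|$ finishes the proof. ∎

## 3 Inexact Newton Methods with Line-search

Fix $0<\rho<1/2$ and $0<\zeta<1$. Each method in this section computes a vector $s$ and takes the first $\rho$-sufficient step among $s,\zeta s,\zeta^2s,\dots$

- **Newton-CG and Newton-CR** use the first inner iterate with $\|r^{(t)}\|\le\omega\|b\|$, where $0<\omega<1$.
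- **FNCR-LS** [12] runs CR with parameters $1\le T\le T_{\max}$ and $0\le\omega<1$. At each $t\ge T$, it first tests whether $s^{(t)}$ is $\rho_t$-sufficient, where $\rho_t=\rho\|b\|^2/\|r^{(t-1)}\|^2$. If the test fails, it returns $s^{(T)}$ when $t=T$, and $s^{(t-1)}$ when $t>T$. As long as no test has failed, it returns $s^{(t)}$ once $\|r^{(t)}\|\le\omega\|b\|$ or $t=T_{\max}$.

### 3.1 Margin Guarantees

We compare the decrease of $\ln f$ with the length of the path, as is customary for first-order methods [18, 10].

**Theorem 1 (Margin Guarantees).** *For every $x_0$, in each of the following cases, $f_k\to0$ linearly and $\gamma_\infty\ge\underline\gamma$:*

(i) *Newton-CR, or FNCR-LS with $\omega>0$, with $\underline\gamma=\rho\omega\gamma$;*

(ii) *Newton-CG, with $\underline\gamma=\rho(\omega\gamma)^{3/2}$;*

(iii) *FNCR-LS with $T=1$ and any $\omega\ge0$, with $\underline\gamma=\rho\gamma$.*

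*Proof.* We claim that

$$f_k-f_{k+1}\ge\underline\gamma\,e^{-f_k}P_k\|d_k\|.\tag{3}$$

Every accepted step $\eta s$ decreases $f$ by at least $\rho\eta Pm$. In cases (i) and (ii), all residuals before the returned iterate have norm greater than $\omega\|b\|\ge\omega\gamma$. So (3) follows from Lemma 2(b) and Lemma 3, respectively.

In case (iii) there are two possibilities. If the step is a multiple of $s^{(1)}$, it is parallel to $b$ and (3) is immediate. Otherwise it is a $\rho_t$-sufficient iterate $s^{(t)}$, which is accepted in full because $\rho_t\ge\rho$. By Lemma 2(b), the decrease is then at least

$$\rho_tPm\ge\rho P\frac{\|b\|^2}{\|r^{(t-1)}\|}\|s^{(t)}\|\ge\rho P\gamma\|d_k\|.$$

Next we bound the steps from below. In all cases $m\ge\|b\|^2$, so $\|s\|\ge\gamma$. By Lemma 1(c), the step $\eta s$ is $\rho$-sufficient whenever $\eta\le1$ and $\eta\|s\|\le\frac12\ln(2-2\rho)$. Thus $\|d_k\|\ge\min\{\gamma,\frac\zeta2\ln(2-2\rho)\}$.

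By (3) and Lemma 1(a),

$$\tau_{k+1}-\tau_k\ge(f_k-f_{k+1})/f_k\ge\underline\gamma\,e^{-2f_k}\|d_k\|.$$

Since $f_k\le f_0$, the convergence is linear. Since $f_k\to0$, summation gives $\|x_k\|\le(1+o(1))\tau_k/\underline\gamma$. Finally, $\min_i\langle a_i,x_k\rangle\ge\tau_k-f_k$. ∎

### 3.2 Tightness

**Theorem 2 (Tightness).** *Each of the following holds for some binary logistic regression problem, with $x_0=0$ and for all $k\ge1$.*

(i) *For any $\sigma\in(\omega,1)$, Newton-CR has $\operatorname{mar}(x_k)=\sigma\gamma$.*

(ii) *For any $\omega\le1/5$ and $\gamma_0\in(0,1/9]$, we have $\gamma\in[\gamma_0,3\gamma_0]$ and Newton-CG has $\operatorname{mar}(x_k)\le540(\omega\gamma)^{3/2}$.*

(iii) *For any $\sigma\in(\max\{\omega,\sqrt{2\rho}\},1)$, FNCR-LS with $T=1$ and $T_{\max}\ge2$ has $\operatorname{mar}(x_k)=\sigma\gamma$.*

(iv) *For any $\gamma,\sigma\in(0,1)$, exact Newton and FNCR-LS with $T\ge2$ and $\omega=0$ have $\operatorname{mar}(x_k)=\sigma\gamma$.*

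*In (i) and (iii), $\gamma$ can be any sufficiently small number. Parts (i) and (ii) hold for arbitrary positive step-sizes.*

*Proof.* All our examples have a vector $w\in\operatorname{Span}\{a_i\}$ with $\langle a_i,w\rangle=1$ for every $i$. At $x=\mu w$ with $\mu\ge0$, the weights $p_i$ are uniform, $Mw=b$, and $B=M/(1+e^{-\mu})$. So the inner residuals are those of the fixed system $Ms=b$. If the inner solver runs to the exact solution of that system, the iterates never leave the ray through $w$, and $\operatorname{mar}(x_k)=1/\|w\|$.

**A planar example.** Let $u=(\sqrt{1-\sigma^2},\sigma)$. Take $N=\lceil\gamma^{-3/2}\rceil$ copies of $a$ and one copy of $a'$, where

$$a=\gamma u,\qquad a'=\big(\sqrt{1-\gamma^2\sigma^2},\ \gamma\sigma\big).\tag{4}$$

Zero coordinates may be appended if $T_{\max}>2$. Since $\|a\|=\gamma\le\langle a',u\rangle$, the maximum margin is $\gamma$. Also $w=(0,1/(\gamma\sigma))$ has margin $\sigma\gamma$. CR is exact after at most two steps, which proves (iv).

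Now let $\gamma\to0$ with $\sigma$ fixed. As $N\gamma\to\infty$, we have $\hat b=b/\|b\|\to u$. As $N\gamma^2\to0$,

$$(N+1)M\hat b=N\langle a,\hat b\rangle a+\langle a',\hat b\rangle a'\to(\sqrt{1-\sigma^2},\,0).$$

The ratio $\|r^{(1)}\|/\|b\|$ is the sine of the angle between $b$ and $Mb$, so it tends to $\sigma$. For small $\gamma$ it exceeds $\omega$, and CR takes its second, exact step. This proves (i).

For (iii), both $s^{(1)}$ and $s^{(2)}$ increase every $\langle a_i,x\rangle$, and the second derivative of the logistic loss decreases on $[0,\infty)$. Hence both satisfy

$$f(x+s)\le f-Pm+\tfrac12P\langle s,Bs\rangle\le f-\tfrac12Pm.$$

Since $\rho_1=\rho$ and $\rho_2\to\rho/\sigma^2<1/2$, both pass their tests for small $\gamma$. So $s^{(2)}$ is returned.

**A chain example.** Let $q=\lfloor1/(5\omega)\rfloor$, $N=\lfloor q/(3\gamma_0)\rfloor$ and $\ell=N-q$. Then

$$N\ge3q,\qquad N\ge\frac{q}{4\gamma_0},\qquad\ell\ge\frac{2N}{3}\ge\frac1{60\,\omega\gamma_0}.$$

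Let $e_0,\dots,e_\ell$ be the standard basis of $\mathbb R^{\ell+1}$. Set $\delta_0=q/N$ and $\delta_j=1/N$ for $1\le j\le\ell$, so that $\sum_j\delta_j=1$. Put $v_j=\delta_je_j/3$ and $v_{\ell+1}=0$. The data are

$$a_j=v_0+(v_j-v_{j+1})/\delta_j,\qquad0\le j\le\ell,$$

with $a_0$ repeated $q$ times. We have $\|a_j\|\le1/9+\sqrt2/3<1$ and $\langle a_j,e_0\rangle\ge q/(3N)\ge\gamma_0$. With uniform weights,

$$b=2v_0,\qquad M=3v_0v_0^\top+\sum_{j=0}^{\ell}\frac{(v_j-v_{j+1})(v_j-v_{j+1})^\top}{\delta_j}.$$

In particular, $\gamma_0\le\gamma\le\|b\|\le3\gamma_0$.

The matrix $M$ is positive definite, tridiagonal and irreducible. So $\mathcal K_t=\operatorname{Span}\{e_0,\dots,e_{t-1}\}$ for $1\le t\le\ell+1$. Define $y_t\in\mathcal K_t$ by $\langle v_j,y_t\rangle=\delta_j+\dots+\delta_{t-1}$ for $j<t$, and let $D_t=\langle v_0,y_t\rangle\le1$. The sum in $M$ telescopes on $y_t$, giving $My_t=(1+3D_t)v_0-v_t$. By Property 1, the CG iterates and residuals are

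$$s^{(t)}=\frac{2y_t}{1+3D_t},\qquad r^{(t)}=\frac{2v_t}{1+3D_t}.$$

For $1\le t\le\ell$, the relative residual is at least $1/(4q)>\omega$. So CG runs to the exact solution $w=y_{\ell+1}/2$, which satisfies $\langle a_j,w\rangle=1$ for all $j$. Its coordinates are $w_j=\frac32(\ell+1-j)$ for $j\ge1$. Therefore $\|w\|^2\ge3\ell^3/4$, and $1/\|w\|\le540(\omega\gamma_0)^{3/2}$. This proves (ii). ∎

**Remark 1.** The two mechanisms that FNCR-LS adds to CR have opposite effects. The adaptive sufficiency test alone secures a fixed fraction of the maximum margin. Forcing $T\ge2$ iterations with $\omega=0$ removes this guarantee. The experiments in [12] use $T=5$ and $\omega=0$, although our worst-case examples say nothing about those particular data sets.

## 4 Newton-CR Stopped at the Tolerance

In each example above, the final inner step jumps over the tolerance and solves the system exactly. Such oversolving is usually regarded as wasted work [5]. Here it also changes the classifier. Algorithm 1 avoids it by interpolating between the last two CR iterates.

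---

**Algorithm 1: Interpolated Newton-CR**

**Require:** $x_0$, $\;0<\omega\le1/2$, $\;0<\Delta\le1/4$, $\;0\le\alpha<1$, $\;\beta\ge0$.

For $k=0,1,\dots$:

1. Set $\omega_k=\omega(k+1)^{-\beta}$ and $\Delta_k=\Delta(k+1)^{-\alpha}$.
2. Run CR on the Newton system until $\|r^{(t)}\|\le\omega_k\|r^{(0)}\|$.
3. Set $\xi=\dfrac{\omega_k^2\|r^{(0)}\|^2-\|r^{(t)}\|^2}{\|r^{(t-1)}\|^2-\|r^{(t)}\|^2}$ and $s_k=(1-\xi)s^{(t)}+\xi s^{(t-1)}$.
4. Set $\eta_k=\Delta_k/(1+\|s_k\|)$ and $x_{k+1}=x_k+\eta_ks_k$.

---

Write $\nu_k=\omega_k^2$. In the notation of (2), $s_k=s(\nu_k\|b_k\|^2)$. By Lemma 2(a), it is still an inexact Newton step with tolerance $\omega_k$. Stopping between two Krylov iterates is familiar from trust-region methods [16, 3] and from statistical inverse problems [8]. The cap in line 4 is of the kind used for generalized self-concordant functions [17].

The analysis rests on the following observation. By Lemma 2(c), the step is nearly parallel to the gradient when $\theta_k\triangleq1-m_k$ is close to $\nu_k$. A larger $\theta_k$ forces $\psi_k\triangleq\ln\|b_k\|$ to decrease. But $\psi_k$ is confined to $[\ln\gamma,0]$, so this cannot happen often. The quantity $\|b_k\|$ is the dual objective that Ji and Telgarsky [10] used to study gradient descent.

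### 4.1 The Length of the Path

In this subsection we assume $\alpha+2\beta<1$.

**Lemma 4.** *For all $k$, we have $3\gamma^2/4\le m_k\le e^{f_0}$, $\;\gamma\Delta_k/3\le\|d_k\|\le\Delta_k$, and*

$$\tau_{k+1}-\tau_k\ge(1-\Delta_k)e^{-f_k}\eta_km_k.\tag{5}$$

*Moreover, $\|s_k\|=O(k^\beta)$ and $\tau_k-\tau_0\ge ck^{1-\alpha-\beta}$ for some $c>0$.*

*Proof.* Lemma 2(d) gives $m_k\ge\frac34\|b_k\|^2$. Hence $\|s_k\|\ge3\gamma/4$, and the bounds on $\|d_k\|$ follow from line 4. Since $\frac12\eta_ke^{2\|d_k\|}\le\Delta_k$, Lemma 1(a,c) gives (5). Thus $f_k$ decreases and $m_k\le e^{f_0}$. Lemma 2(c) gives $m_k\ge\omega_k\gamma\|s_k\|$, which bounds $\|s_k\|$. It also shows that the right side of (5) is at least a constant times $\omega_k\Delta_k$. Summing gives the last claim. ∎

Call a sequence *negligible* if it is $O(k^{-j})$ for every $j$. We write $\lesssim$ and $\approx$ for relations that hold up to a negligible additive error. By Lemma 4, $f_k$ is negligible, and hence so is $\|B_k-M_k\|\le f_k$. The quantities $\|s_k\|$ and $1/\nu_k$ grow at most polynomially, so multiplying by them preserves negligibility.

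Fix $\chi\in[1/2,1)$ such that $\chi\le1-2\Delta_k$ for all large $k$. If $\alpha=0$ we take $\chi=1-2\Delta$. If $\alpha>0$, any $\chi\in[1/2,1)$ is allowed.

**Lemma 5.** *We have $\theta_k>0$ for all large $k$, and*

$$\nu_k\|b_k\|^2\|s_k\|^2\lesssim m_k^2\theta_k,\tag{6}$$

$$\eta_k(\chi\theta_k-\nu_k)\lesssim\psi_k-\psi_{k+1}.\tag{7}$$

*Proof.* Drop the index $k$ except on $\Delta_k$. Since $\langle s,Bs\rangle\approx\langle s,Ms\rangle\ge m^2$, Lemma 2(c) gives (6). Combining (6) with $m\le\|b\|\|s\|$ gives $\nu\lesssim\theta$. So $0<\theta<1$ for large $k$.

Let $z_i=\langle a_i,s\rangle$. Under the weights $p_i$, the mean of $z$ is $m$, and its variance is

$$V=\langle s,Ms\rangle-m^2\approx\langle s,Bs\rangle-m^2\le m\theta .$$

For $0\le u\le\eta$, let $\mathbb E_u$ denote expectation under weights proportional to $p_ie^{-uz_i}$, and set $\bar a(u)=\mathbb E_ua$. Then $\bar a(0)=b$. The denominators in the definition of $\pi_i$ lie in $[1,e^{f_k}]$ at both $x_k$ and $x_{k+1}$, so $b_{k+1}\approx\bar a(\eta)$. Differentiation gives

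$$\bar a'(0)=mb-Ms\approx r-\theta b,\qquad\bar a''(u)=\mathbb E_u\big[(a-\bar a(u))(z-\mathbb E_uz)^2\big].$$

The weights at $u$ are at most $e^{2\Delta_k}\le2$ times those at $0$. Hence $\|\bar a''(u)\|\le2\,\mathbb E_u(z-m)^2\le4V$. By Taylor's theorem,

$$\|b_{k+1}\|\lesssim\|(1-\eta\theta)b+\eta r\|+2\eta^2m\theta .$$

By Lemma 2(a), $\langle b,r\rangle=\nu\|b\|^2$ and $\|r\|^2\le\nu\|b\|^2$. Therefore

$$\frac{\|(1-\eta\theta)b+\eta r\|^2}{\|b\|^2}\le1-2\eta(\theta-\nu)+\eta^2(\theta^2-2\theta\nu+\nu).$$

The last bracket equals $\theta-(\theta-\nu)(1-\theta)-\theta\nu$, which is $\lesssim\theta$. Using $\sqrt{1+y}\le1+y/2$ and $m\le\|b\|\|s\|$, we get

$$\frac{\|b_{k+1}\|}{\|b\|}\lesssim1-\eta(\theta-\nu)+\eta\theta\Big(\frac\eta2+2\eta\|s\|\Big)\le1-\eta(\theta-\nu)+2\Delta_k\eta\theta .$$

Now $\ln y\le y-1$ yields (7). ∎

**Lemma 6.** *There is a constant $C$ such that, for all $j\le l$,*

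$$\chi\gamma\sum_{k=j}^{l-1}\|d_k\|\le\tau_l-\tau_j+E_l,\qquad E_l\triangleq\frac{\ln(1/\gamma)}{2\omega_l^2}+C.\tag{8}$$

*Moreover, $E_l=o(\tau_l)$, and $\tau_l\ge c\,l^{1-\alpha}$ for some $c>0$ and all large $l$.*

*Proof.* Take $k$ large and put $u=\chi\theta/\nu$. Since $m=1-\theta$,

$$m(u-1)=\Big(1-\frac\nu\chi\Big)(u-1)-\frac\nu\chi(u-1)^2 .$$

Together with (6), this gives

$$\sqrt\chi\,\gamma\|s\|\lesssim m\sqrt u\le m+\tfrac12m(u-1)\le m+\Lambda_k(\chi\theta-\nu),\qquad\Lambda_k\triangleq\frac1{2\nu_k}-\frac1{2\chi}.$$

The sequence $\Lambda_k$ is nonnegative, nondecreasing and polynomially bounded. For large $k$ we have $1-\Delta_k\ge(1+\chi)/2\ge\sqrt\chi$. Multiplying the last display by $\sqrt\chi\,\eta_k$ and applying (5) and (7), we obtain

$$\chi\gamma\|d_k\|\lesssim\tau_{k+1}-\tau_k+\sqrt\chi\,\Lambda_k(\psi_k-\psi_{k+1}).$$

Negligible errors are summable. Since $\psi_k\in[\ln\gamma,0]$, summation by parts gives

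$$\sum_{k=j}^{l-1}\Lambda_k(\psi_k-\psi_{k+1})\le\Lambda_l\ln(1/\gamma).$$

This proves (8). For $j=0$, the left side of (8) is at least a constant times $l^{1-\alpha}$, by Lemma 4. Since $E_l=O(l^{2\beta})=o(l^{1-\alpha})$, the remaining claims follow. ∎

### 4.2 Convergence to the Maximum-Margin Classifier

Lemma 6 loses the factor $\chi$. We can remove this loss because the iterates have only finitely many possible limiting velocities.

Let $S\subseteq\{1,\dots,n\}$ be nonempty. If the equations $\langle a_i,w\rangle=1$, $i\in S$, are solvable, denote their minimum-norm solution by $w_S$. Define

$$\gamma_2=\max\big\{1/\|w_S\|:\ \|w_S\|>1/\gamma\big\},$$

with $\gamma_2=0$ if there is no such $S$. The set is finite, so $\gamma_2<\gamma$.

**Theorem 3 (Maximum Margin).** *Let $\alpha+2\beta<1$. For every $x_0$, Algorithm 1 satisfies $f_k\to0$ and the following.*

(i) *If $\alpha=0$, then $\gamma_\infty\ge(1-2\Delta)\gamma$ and $\limsup_k\,(\ln f_k)/k\le-\Delta\gamma/5$.*

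(ii) *If $\alpha>0$, or if $\alpha=0$ and $(1-2\Delta)\gamma>\gamma_2$, then*

$$\frac{x_k}{\ln(1/f_k)}\to w^*.$$

*In particular, in case (ii) the iterates converge in direction to the maximum-margin classifier.*

*Proof.* **Part (i).** Lemma 6 gives $\|x_l\|\le(1+o(1))\tau_l/(\chi\gamma)$. The margin bound then follows from Lemma 1(a).

For the rate, $\chi\ge1/2$ and $\nu_k\le1/4$ give $\chi\theta_k-\nu_k\ge1/4-m_k/2$ for large $k$. By (7) and (5),

$$\sum_{k<l}\eta_k\le2\sum_{k<l}\eta_km_k+O(1)\le\tfrac83\tau_l+O(1).$$

Since $\Delta=\eta_k+\|d_k\|$, Lemma 6 yields $\Delta l\le(8/3+2/\gamma+o(1))\tau_l$. This is at most $5\tau_l/\gamma$ for large $l$.

**Part (ii).** Choose $\chi$ with $\chi\gamma>\gamma_2$. We pass to a fluid limit, a device from queueing theory [2]. For $y\in[0,1]$ and large $l$, define

$$X_l(y)=\frac{x_{k(y)}}{\tau_l},\qquad k(y)=\min\{k:\tau_k\ge y\tau_l\}.$$

Since $\|\nabla\ln f\|=P\|b\|/f\le1$, the increments of $\tau_k$ are at most $1/4$. So Lemma 6 gives

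$$\|X_l(y)-X_l(y')\|\le\frac{|y-y'|}{\chi\gamma}+o(1),$$

uniformly in $y$ and $y'$. Also $X_l(0)\to0$. By the Arzelà–Ascoli argument, every subsequence has a further subsequence that converges uniformly. Let $X$ be such a limit. It has Lipschitz constant $1/(\chi\gamma)$ and $X(0)=0$. It suffices to prove that $X(1)=w^*$.

By Lemma 1(a), $\min_i\langle a_i,X(y)\rangle=y$ for all $y$. Fix $y\in(0,1)$ at which $X$ is differentiable, and let $S=\{i:\langle a_i,X(y)\rangle=y\}$. For $i\in S$, the nonnegative function $y'\mapsto\langle a_i,X(y')\rangle-y'$ vanishes at $y$. Hence

$$\langle a_i,X'(y)\rangle=1\qquad(i\in S).\tag{9}$$

We next show that $X'(y)\in\operatorname{Span}\{a_i:i\in S\}$. By continuity and uniform convergence, there are $\delta>0$ and an interval $U$ around $y$ with the following property. For large $l$ in the subsequence, every $k$ with $\tau_k/\tau_l\in U$ satisfies $\langle a_i,x_k\rangle\ge\tau_k+\delta\tau_l$ for all $i\notin S$. For these $k$ and $i$,

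$$p_{k,i}\le e^{-\langle a_i,x_k\rangle}/P_k\le e^{f_0-\delta\tau_l}.$$

Let $v$ be a unit vector orthogonal to every $a_i$ with $i\in S$. Then $\langle v,M_kv\rangle\le ne^{f_0-\delta\tau_l}$. By Lemma 2(e), the sum of $|\langle d_k,v\rangle|$ over these $k$ is

$$O\big(l^{1+2\beta}e^{-\delta\tau_l/2}\big).$$

This tends to zero because $\tau_l\ge c\,l^{1-\alpha}$. So $\langle X,v\rangle$ is constant near $y$, and $X'(y)$ lies in the stated span.

Together with (9), this shows that $X'(y)=w_S$. Now $\|w_S\|\le1/(\chi\gamma)$ and $\chi\gamma>\gamma_2$. The definition of $\gamma_2$ therefore forces $\|w_S\|\le1/\gamma$. This holds for almost every $y$, so $\|X(1)\|\le1/\gamma$. Since $\langle a_i,X(1)\rangle\ge1$ for all $i$, we conclude that $X(1)=w^*$. ∎

**Remark 2.** The cap alone does not have this effect, since Theorem 2(i) holds for all step-sizes. On the planar example, omitting the interpolation in line 3 lowers the margin from $\gamma$ to about $\omega\gamma$.

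**Remark 3.** The conclusions of Theorem 3 do not involve $\omega$, yet they fail for $\omega=0$. The asymptotic margin is thus discontinuous at zero tolerance. A small tolerance only lengthens the transient, through the term $E_l$ in (8).

The condition on the exponents cannot be relaxed beyond its boundary.

**Theorem 4 (Critical Decay).** *Let $\alpha+2\beta>1$ and $\gamma,\sigma\in(0,1)$. On the data (4), with $x_0=0$ and $\omega$ sufficiently small, Algorithm 1 satisfies $\operatorname{mar}(x_k)\to\sigma\gamma$.*

The proof is in Appendix A.

## 5 Conclusion

On separable data, the residual tolerance does not determine what an inexact Newton method learns. At the same tolerance, CG and CR have worst-case margins of order $(\omega\gamma)^{3/2}$ and $\omega\gamma$. The sufficiency test of Faithful-Newton gives order $\gamma$ without any tolerance. Stopping CR at the tolerance, with capped steps, recovers the maximum-margin classifier itself.

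Our results are asymptotic, and we have not tested them numerically. We leave open the sharp dependence on $\rho$ in Theorem 1 and the boundary case $\alpha+2\beta=1$. We also do not know whether Theorem 3(ii) holds with a data-independent constant cap, or with an Armijo line-search in place of the cap.

## Appendix A: Deferred Proofs

*Proof of Lemma 1.* Let $W_G=\sum_{i\in G}e^{-\langle a_i,x\rangle}$ and $W=\sum_GW_G$. Then $1+W_G\le e^f$ and $P=\sum_GW_G/(1+W_G)$. Hence

$$e^{-f}W\le P\le f\le W.$$

So $e^{-f}f\le P$ and $f\le W\le fe^f$. Since $W/n\le\max_ie^{-\langle a_i,x\rangle}\le W$, part (a) follows.

The vector $b$ is a convex combination of the $a_i$. Thus $\|b\|\le1$ and $\|b\|\ge\langle b,\gamma w^*\rangle\ge\gamma$. We also have $bb^\top\preceq M$ and $\operatorname{tr}M\le1$. The contribution of a group $G$ to $\langle v,Hv\rangle$ is

$$\sum_{i\in G}\pi_i\langle a_i,v\rangle^2-\Big(\sum_{i\in G}\pi_i\langle a_i,v\rangle\Big)^2.$$

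By Cauchy–Schwarz, this is at least $1-\sum_{i\in G}\pi_i=1/(1+W_G)\ge e^{-f}$ times its first term. This proves (b).

For (c), we have $m\ge\langle s,Bs\rangle\ge e^{-f}m^2$, so $m\le e^f$. The last display is the variance of a variable that equals $\langle a_i,v\rangle$ with probability $\pi_i$ and is zero otherwise. Moving from $x$ to $x+d$ multiplies each of these probabilities by at most $e^{2\|d\|}$. A variance is a minimal mean squared deviation, so $\nabla^2f(x+d)\preceq e^{2\|d\|}\nabla^2f(x)$. Taylor's theorem and $\langle s,Bs\rangle\le m$ now give (c). The latter inequality is the standard descent property of CG and CR iterates; see also [6, 12]. ∎

*Proof of Theorem 4.* Let $\mu=\langle a,x\rangle$ and $\mu'=\langle a',x\rangle$. The vectors $a$ and $a'$ are linearly independent, so the exact Newton step $s^{\rm N}$ is given by

$$\langle a,s^{\rm N}\rangle=1+e^{-\mu},\qquad\langle a',s^{\rm N}\rangle=1+e^{-\mu'}.$$

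The pair $(B,b)$ is a continuous function of $(e^{-\mu},\mu-\mu')$. It extends continuously to $e^{-\mu}=0$, with $B$ positive definite. When $\mu=\mu'$, the step $s^{\rm N}$ is parallel to $(0,1)$, while $b$ has a positive first coordinate. So $b$ is not an eigenvector of $B$, and $r^{(1)}\ne0$.

By compactness, there are $\varepsilon,c>0$ such that, on $R=\{x:\mu,\mu'\ge0,\ |\mu-\mu'|\le\varepsilon\}$,

$$\|r^{(1)}\|^2\ge c\|b\|^2,\qquad\|s^{(1)}\|\le1/c,\qquad\|s^{\rm N}\|\le1/c .$$

Put $K=2/c^2$. Since $\alpha+2\beta>1$, we can choose $\omega$ so small that

$$\omega^2<c,\qquad K\omega^2\le\tfrac12,\qquad2K\sum_k\Delta_k\omega_k^2\le\varepsilon .$$

Suppose $x_k\in R$. Then CR stops at $t=2$ with $\xi\le\omega_k^2/c$. So $\|s_k-s^{\rm N}\|\le K\omega_k^2$ and $\|s_k\|\le1/c$. Both $\mu$ and $\mu'$ therefore increase by at least $\eta_k/2\ge\Delta_k/(2+2/c)$. Also $e^{-\mu}-e^{-\mu'}=-\vartheta(\mu-\mu')$ for some $\vartheta\in(0,1]$, and $\eta_k\le1$. Hence

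$$|\mu_{k+1}-\mu'_{k+1}|\le|\mu_k-\mu'_k|+2K\Delta_k\omega_k^2 .$$

By induction from $x_0=0$, every iterate lies in $R$. As $\sum_k\Delta_k=\infty$, we have $\mu_k\to\infty$. With $w=(0,1/(\gamma\sigma))$, the difference $x_k-\mu_kw$ remains bounded. Thus $x_k$ converges in direction to $w$, whose margin is $\sigma\gamma$. ∎
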